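# Spurious minimizers in Fourier sampling optimization with white data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing Fourier sampling locations off the grid is a nonconvex problem, whose local minimizers have been traced to peaks in the spectrum of the training signals. We ask what remains of them when the dataset is white, so that its spectrum is flat. For the back-projection error, spurious minimizers persist at sampling rates just above 2/3, but there are none among the schemes with min distance at least 8. Our main result concerns the log-determinant of the Gram matrix. For every signal length $N$ and every number of samples $M\le N$, each of its critical points is either a Cartesian subgrid or has a direction of negative curvature for the associated cost. The gradient flow therefore reaches a global optimum from almost every scheme.

## 1 Introduction

Gossard, de Gournay and Weiss [4] showed that the error of a linear reconstruction, seen as a function of the sampling locations, can have a combinatorial number of local minimizers. These minimizers sit near the peaks of the power spectral density of the data, and the authors propose to flatten the peaks by using large datasets. They also observe, without analyzing it, a second source of oscillations: the interaction between the samples. Their later experiments [5] still show oscillations when the number of images grows.

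This suggests isolating the second effect. *If the dataset is white, is every local minimizer global?*

The global minimizers are easy to find in this case: they are the subgrids (see [12] for a closely related model). The local question is reminiscent of frame theory. Benedetto and Fickus [2] proved that the frame potential has no spurious minimizer, and this extends to every convex spectral potential [11]. In those results, each vector moves freely on a sphere. Here it moves on a curve, along which the inner products oscillate. Conditioning estimates for Vandermonde matrices [1] bound the costs, but do not locate their critical points.

We show that the answer depends on the criterion. It is negative for the back-projection (Theorem 1), although positive among well-spread schemes (Theorem 2). It is positive for the determinant criterion, with no assumption on separation or on the subsampling rate (Theorem 3, the main result). For $M=N$, this last fact follows from the classical convexity of the logarithmic energy on the circle. That convexity fails for $M<N$, and we know of no earlier result covering this range.

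## 2 Notation

We keep the conventions of [4]. Let $N$ be even and $2\le M\le N$. For $\xi\in\mathbb R$, define $a(\xi)\in\mathbb C^N$ by
$$a(\xi)[n]=N^{-1/2}e^{2\iota\pi\xi n/N},\qquad -N/2\le n<N/2 .$$
A scheme is a point $\Xi=(\xi_1,\dots,\xi_M)$ of $(\mathbb R/N\mathbb Z)^M$. We set $A=[a(\xi_1),\dots,a(\xi_M)]$ and $L=A^*A$.

The min distance $\mathrm{md}(\Xi)$ is the smallest distance modulo $N$ between two samples. The matrix $L$ is invertible exactly on $\mathcal D=\{\mathrm{md}>0\}$. A *subgrid* is a scheme of $\mathcal D$ whose differences $\xi_j-\xi_k$ are all integers.

We also use the variables $x_j=\pi\xi_j/N$, $\theta_j=2x_j$ and $z_j=e^{\iota\theta_j}$. Summing a geometric series gives
$$L_{jk}=e^{\iota(x_j-x_k)}s(x_j-x_k),\qquad s(x)=\frac{\sin Nx}{N\sin x}.\tag{1}$$

## 3 Preliminaries

### 3.1 The setting

Given signals $u_1,\dots,u_P$, a centered noise $w$ of covariance $\sigma^2\mathrm{Id}$ and a linear reconstructor $R=R(\Xi)$, the cost is
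$$J(\Xi)=\frac1{2P}\sum_{p=1}^P\mathbb E\,\|R(A^*u_p+w)-u_p\|_2^2 .$$
The costs $J_1,J_2,J_3$ correspond to the back-projection $R_1=A$, the pseudo-inverse $R_2=AL^{-1}$ (on $\mathcal D$), and the Tikhonov method $R_3=(1+\lambda)A(L+\lambda\mathrm{Id})^{-1}$.

**Definition 1 (White dataset).** The dataset is white if $\frac1P\sum_pu_pu_p^*=\mathrm{Id}$.

We assume this unless stated otherwise. We also consider the D-optimality criterion
$$H(\Xi)=-\log\det L(\Xi),\qquad \Xi\in\mathcal D .$$
If $\tau_1,\dots,\tau_M$ are the eigenvalues of $L$, the reconstructed noise $R_2w$ has principal variances $\sigma^2/\tau_m$. The cost $J_2$ measures their arithmetic mean, and $H$ measures their geometric mean.

**Definition 2 (Stable scheme).** A scheme is stable for a cost if the gradient vanishes there and the Hessian is positive semidefinite.

Every local minimizer is stable. We call it *spurious* if it is not global.

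### 3.2 Elementary observations

**Proposition 1 (Global minimizers).** *Let $J_\star=(N-M+\sigma^2M)/2$. Then*
$$J_1=J_\star+\tfrac12\|L-\mathrm{Id}\|_F^2,\qquad J_2=J_\star+\tfrac{\sigma^2}2(\operatorname{tr}L^{-1}-M).$$
*The global minimizers of $J_1$, of $H$, and of $J_2$ when $\sigma>0$, are the subgrids.*

*Proof.* Expand $2J=\|RA^*-\mathrm{Id}\|_F^2+\sigma^2\|R\|_F^2$ and use $\operatorname{tr}L=M$. By strict convexity in the eigenvalues, each cost is minimal exactly when $L=\mathrm{Id}$. By (1), this characterizes the subgrids. ∎

These costs are invariant under a common translation of the samples, so the rows of their Hessians sum to zero.

## 4 The back-projection

### 4.1 Spurious minimizers persist

**Theorem 1 (Spurious minimizers for white data).** *Assume that $M$ is even and $2.99\le 2N/M<3$. Then $J_1$ has a local minimizer $\Xi$, with a Hessian that is positive definite modulo translations, such that*
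$$J_1(\Xi)-\min J_1\ge\frac{3M-2N}{10}>0 .$$

The proof is given in Section 7.1. The scheme is explicit: it consists of pairs of neighbouring samples, repeated with a period slightly less than 3. One can take $(N,M)=(302,202)$, and an admissible $M$ exists for every $N\ge900$. The excess cost can be proportional to $N$. Since $J_1$ is the frame potential up to constants, the Benedetto–Fickus theorem fails for Fourier vectors.

**Corollary 1.** *For such $N$ and $M$, the cost $J_1$ has a spurious minimizer whenever $\frac1P\sum_p u_pu_p^*$ is close enough to $\mathrm{Id}$. So does $J_3$ if, in addition, $\lambda$ is large enough.*

*Proof.* Take a thin closed tube around the translates of $\Xi$. On its boundary, the white cost $J_1$ exceeds $J_1(\Xi)$ by a positive amount. Any continuous cost uniformly close to it therefore has a local minimizer inside the tube, with a value larger than its value at a subgrid. Finally, $R_3\to R_1$ uniformly as $\lambda\to\infty$. ∎

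### 4.2 Well-spread schemes

The minimizers constructed in [4] are well spread. Whitening the data removes all spurious minimizers of that kind.

**Theorem 2 (No well-spread spurious minimizer).** *If $\Xi$ is stable for $J_1$ and $\mathrm{md}(\Xi)\ge8$, then $\Xi$ is a subgrid.*

The proof is given in Section 7.2. The threshold depends on neither $M$ nor $N$.

## 5 Removing the spurious minimizers

### 5.1 The determinant criterion

**Theorem 3 (No spurious minimizer).** *For all $2\le M\le N$, the stable schemes of $H$ are exactly the subgrids.*

The proof is given in Section 7.3, which also covers continuous signals. It attaches a quadratic form on $\mathbb R^2$ to each sample and interpolates these forms over a four-dimensional sphere. The second order condition forces the interpolated form to have real null directions everywhere. The first order condition then yields a maximum principle for one of these directions.

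Up to a constant factor, $\det L$ is the $M$-point correlation function of the eigenvalues of a Haar unitary matrix of size $N$. Theorem 3 thus also says that all local maxima of these correlation functions are global.

**Corollary 2 (Global convergence).** *For almost every initial scheme, the flow $\dot\Xi=-\nabla H(\Xi)$ converges to a subgrid.*

*Proof.* The function $H$ is analytic on $\mathcal D$ and has compact sublevel sets. By Łojasiewicz's theorem [10], every trajectory converges to a critical point. The time-one map is a local diffeomorphism of $\mathcal D$ into itself. At a critical point other than a subgrid, its differential has an eigenvalue larger than 1 by Theorem 3. For such a map, the points whose iterates converge to a fixed point of this type form a null set [9]. ∎

### 5.2 The pseudo-inverse

For $J_2$, we can only settle the case without subsampling.

**Proposition 2.** *If $M=N$ and $\sigma>0$, every critical point of $J_2$ in $\mathcal D$ is a subgrid.*

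The proof is given in Section 7.4.

## 6 Conclusion

Averaging the data cannot remove all spurious minimizers of the back-projection error, because the interaction between nearby samples creates some by itself. This defect is not inherent to the Fourier transform: the determinant criterion has the same global minimizers and no other local one.

Our results are one-dimensional, and we do not expect the constant 8 to be sharp. We were not able to decide whether $J_2$ has spurious minimizers for white data when $M<N$.

## 7 Proofs

### 7.1 Proof of Theorem 1

Let $V=M/2$ and $\nu=N/V\in[2.99,3)$. With $\mu_n=\sum_je^{\iota n\theta_j}$, we have
$$\mathcal F:=N^2\operatorname{tr}L^2=\sum_{n\in\mathbb Z}(N-|n|)_+|\mu_n|^2,\qquad J_1-J_\star=\tfrac12(\mathcal F/N^2-M).$$

**The critical point.** Consider the points $\theta_{l,\pm}=(2\pi l\pm\varphi)/V$ for $0\le l<V$. Then $\mu_{mV}=2V\cos m\varphi$, and the other $\mu_n$ vanish. With $\gamma=\cos2\varphi$,
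$$\mathcal F=4V^3\left[\nu+(\nu-1)(1+\gamma)+2(\nu-2)\gamma^2\right].$$
Choose the $\varphi\in(0,\pi/2)$ that minimizes this expression, so that
$$\gamma=-\frac{\nu-1}{4(\nu-2)}\in[-0.503,-0.5].\tag{2}$$
By rotation and reflection symmetry, $\partial\mathcal F/\partial\theta_{l,\pm}=\pm g$ for a single number $g$. Since $d\mathcal F/d\varphi=0$, we get $g=0$. Substituting (2) gives
$$J_1-J_\star=V(3-\nu)\frac{4\nu^2-11\nu+5}{4\nu^2(\nu-2)}\ge\frac{V(3-\nu)}5=\frac{3M-2N}{10}.$$

**The Hessian.** Let $b(t)=t^2(\nu-|t|)_+$ and $\Lambda=\sum_{m\in\mathbb Z}b(m)\cos^2m\varphi$. Half the Hessian of $\mathcal F$, extended as a Hermitian form, is
$$\mathcal Q(v)=V^3\sum_nb(n/V)\Big|\sum_jv_je^{\iota n\theta_j}\Big|^2-2V^4\Lambda\|v\|_2^2 .$$
For each residue $\kappa$ modulo $V$, chosen with $|\kappa|\le V/2$, consider the vectors
$$v_{l,\pm}=(\alpha\mp\iota\beta)e^{-\iota\kappa\theta_{l,\pm}},\qquad(\alpha,\beta)\in\mathbb C^2.$$
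These planes form an orthogonal decomposition of $\mathbb C^M$. The inner sum in $\mathcal Q$ equals $2V(\alpha\cos m\varphi+\beta\sin m\varphi)$ if $n=\kappa+mV$, and vanishes otherwise. Hence $\mathcal Q$ is block diagonal, with blocks $4V^5B(\kappa/V)$, where
$$B(t)=\sum_mb(t+m)\,e_me_m^T-\Lambda\,\mathrm{Id},\qquad e_m=(\cos m\varphi,\sin m\varphi)^T .$$
The matrices $B(t)$ and $B(-t)$ are similar, so we may assume $0\le t\le1/2$. Only the indices $-3\le m\le2$ then contribute. For $m=1,2$,
$$b(m+t)+b(m-t)=2b(m)+(2\nu-6m)t^2,$$
$$b(m+t)-b(m-t)=2t(2\nu m-3m^2-t^2).$$
Together with (2), this gives
$$B(t)=\begin{pmatrix}t^2c_{11}&tc_{12}\\tc_{12}&c_{22}\end{pmatrix}+b(3-t)\,e_{-3}e_{-3}^T,$$
where
$$\begin{aligned}
c_{11}&=\nu-t+(\nu-3)(1+\gamma)+(2\nu-12)\gamma^2,\\
c_{12}&=\sqrt{1-\gamma^2}\,\big[2\nu-3+8\gamma(\nu-3)-(1+2\gamma)t^2\big],\\
c_{22}&=8(\nu-2)(1-\gamma^2)+t^2\big[(\nu-3)(1-\gamma)+(2\nu-12)(1-\gamma^2)\big].
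\end{aligned}$$
The ranges of $\nu$ and $\gamma$ imply
$$c_{11}\ge1.46-t,\qquad|c_{12}|\le2.62,\qquad c_{22}\ge5.9-4.6t^2 .$$

- If $t=0$, then $B=\operatorname{diag}(0,c_{22})$, and its kernel corresponds to the translations.
- If $0<t\le1/5$, then $c_{11}c_{22}\ge1.26\cdot5.7>2.62^2$, so $B(t)\succ0$.
- If $1/5\le t\le1/2$, then $b(3-t)\ge6.25(t-0.01)\ge t^2$, and $|\sin3\varphi|\le|1+2\gamma|\le0.006$. Replace $b(3-t)$ by $t^2$ and absorb this term in the $c_{ij}$. The new coefficients satisfy $c_{11}\ge1.9$, $|c_{12}|\le2.7$ and $c_{22}\ge4.7$, so again $B(t)\succ0$.

The Hessian is positive definite modulo translations. As $J_1$ is translation invariant, the scheme is a local minimizer. ∎

### 7.2 Proof of Theorem 2

Write $\theta_{jk}=\theta_j-\theta_k$ and $d_{jk}=|z_j-z_k|$. By (1),
$$N^2(J_1-J_\star)=\sum_{j<k}f(\theta_{jk}),\qquad f(\theta)=\frac{1-\cos N\theta}{1-\cos\theta}.$$
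For $\zeta$ in the open unit disc $\mathbb D$, set
$$W_j=\frac{1-|\zeta|^2}{|z_j-\zeta|^2},\qquad U=\sum_jz_j^NW_j,\qquad\Sigma=\sum_jW_j^2 .$$

**The second order condition.** We use Möbius maps as test vectors, in the spirit of Hersch [6]. The vector $v_j=(z_j-\zeta)/(1-\bar\zeta z_j)$ satisfies $|v_j-v_k|^2=2(1-\cos\theta_{jk})W_jW_k$. Stability gives $\sum_{j\ne k}f''(\theta_{jk})|v_j-v_k|^2\ge0$, that is,
$$\sum_{j\ne k}W_jW_k\Big[\cos N\theta_{jk}-\frac2N\sin N\theta_{jk}\cot\frac{\theta_{jk}}2+\frac{2+\cos\theta_{jk}}{N^2}f(\theta_{jk})\Big]\ge0 .$$
The first term sums to $|U|^2-\Sigma$.

The numbers $\xi_j/N$ are $8/N$-separated modulo 1, so the Montgomery–Vaughan inequality [13, Theorem 1] gives
$$\Big|\sum_{j\ne k}\frac{c_j\bar c_k}{\sin(\theta_{jk}/2)}\Big|\le\frac N8\sum_j|c_j|^2\qquad\text{for all }c\in\mathbb C^M.$$
Taking $c_j=W_je^{\iota(N\pm1/2)\theta_j}$ and averaging the imaginary parts shows that the second term contributes at most $\Sigma/4$.

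The third term lies between $0$ and $\frac34\operatorname{dist}(\xi_j,\xi_k)^{-2}$. Its row sums are at most $\frac32\sum_{n\ge1}(8n)^{-2}=\pi^2/256$, so it contributes at most $\pi^2\Sigma/256$. Therefore
$$|U|^2\ge0.71\,\Sigma\quad\text{on }\mathbb D.\tag{3}$$

The function $U/\sum_jW_j$ extends smoothly to the closed disc, with value $z_j^N$ at $z_j$. By (3), it is bounded away from zero. It therefore has a smooth real argument $\Phi$ on the closed disc. The differences $\Phi_{jk}=\Phi(z_j)-\Phi(z_k)$ equal $N\theta_{jk}$ modulo $2\pi$. It remains to show that $\Phi$ is constant.

**Two integral formulas.** Fix $j<k$. For a suitable $c$ of modulus 1, the relation $e^{t+\iota\psi}=c(\zeta-z_j)/(\zeta-z_k)$ defines conformal coordinates $(t,\psi)\in\mathbb R\times(0,\pi)$ on $\mathbb D$. In these coordinates,
$$W_j=\frac{2e^{-t}\sin\psi}{d_{jk}},\qquad W_k=\frac{2e^{t}\sin\psi}{d_{jk}},\qquad\int_{\mathbb R}\partial_t\Phi\,dt=\Phi_{kj},$$
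and the gradient of $\Phi$ decays exponentially in $|t|$. By conformal invariance,
$$\int_{\mathbb D}(W_j\nabla W_k-W_k\nabla W_j)\cdot\nabla\Phi=\frac8{d_{jk}^2}\iint\sin^2\psi\;\partial_t\Phi\,dt\,d\psi=\frac{4\pi\Phi_{kj}}{d_{jk}^2}.$$
Moreover,
$$|U|^2\nabla\Phi=\operatorname{Im}(\bar U\nabla U)=\sum_{j<k}\sin\Phi_{kj}\,(W_j\nabla W_k-W_k\nabla W_j).$$
Hence
$$I:=\int_{\mathbb D}|U|^2|\nabla\Phi|^2=4\pi\sum_{j<k}\frac{\Phi_{jk}\sin\Phi_{jk}}{d_{jk}^2}<\infty.\tag{4}$$
Next, $W_jW_k(W_j+W_k)=16\,d_{jk}^{-3}\sin^3\psi\cosh t$. By Cauchy–Schwarz, $\int\cosh t\,|\partial_t\Phi|^2dt\ge\Phi_{jk}^2/\pi$. Thus
$$\frac{\Phi_{jk}^2}{d_{jk}^3}\le\frac{3\pi}{64}\int_{\mathbb D}W_jW_k(W_j+W_k)|\nabla\Phi|^2.\tag{5}$$

**A pointwise bound.** Fix $\zeta$ and relabel the points so that $W_1$ is the largest of the $W_j$. The superlevel sets of the Poisson kernel are arcs, and an arc of length $h$ contains at most $1+hN/(16\pi)$ of the points $z_j$. The kernel has integral $2\pi$, so integrating over the levels gives $\sum_{k\ge2}W_k\le N/8$. Using $W_1W_j\le\Sigma/2$ for $j\ge2$, we get
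$$\sum_{j\ne k}W_j^2W_k\le\Sigma\sum_{k\ge2}W_k+W_1\sum_{j\ge2}W_j^2\le\frac{3N}{16}\Sigma.\tag{6}$$

**The first order condition.** Pairing the gradient with the vector $(\Phi(z_j))_j$ gives $\sum_{j<k}\Phi_{jk}f'(\theta_{jk})=0$, where
$$f'(\theta_{jk})=\frac{2N\sin\Phi_{jk}}{d_{jk}^2}-\frac{4(1-\cos\Phi_{jk})\sin\theta_{jk}}{d_{jk}^4}.$$
We have $1-\cos\Phi_{jk}\le|\Phi_{jk}|$ and $|\sin\theta_{jk}|\le d_{jk}$. Combining this with (3)–(6),
$$I\le\frac{8\pi}N\sum_{j<k}\frac{\Phi_{jk}^2}{d_{jk}^3}\le\frac{9\pi^2}{128}\int_{\mathbb D}\Sigma\,|\nabla\Phi|^2\le\frac{0.70}{0.71}\,I .$$
So $I=0$ and $\Phi$ is constant. All the $z_j^N$ coincide, which means that $\Xi$ is a subgrid. ∎

### 7.3 Proof of Theorem 3

By (1), $L$ is unitarily similar to the real symmetric matrix $S=(s(x_j-x_k))_{jk}$. Set $G=S^{-1}$, $\Delta_{jk}=\sin(x_j-x_k)$, and
$$\ell_j(x)=\sum_kG_{jk}s(x-x_k),\qquad K(x,y)=s(x-y)-\sum_js(x-x_j)\ell_j(y).$$
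Note that $\ell_j(x_k)=\delta_{jk}$. For vectors $p,r\in\mathbb R^2$, we write $p\wedge r=\det(p,r)$.

The first lemma is a finite version of the inversion formula for integrable kernels of Its, Izergin, Korepin and Slavnov [7].

**Lemma 1.** *For each $\Xi\in\mathcal D$, there are vectors $p_j,r_j\in\mathbb R^2$ with $p_j\wedge r_j=1$ such that, for $j\ne k$,*
$$G_{jk}=\frac{p_j\wedge p_k}{\Delta_{jk}},\qquad\ell_j'(x_k)=\frac{p_j\wedge r_k}{\Delta_{kj}},\qquad\partial_x\partial_yK(x_j,x_k)=\frac{r_k\wedge r_j}{\Delta_{jk}}.$$

*Proof.* After a translation, no $\cos x_j$ vanishes. Let $t_j=\tan x_j$ and $E(x)=(\cos Nx,\sin Nx)/(\sqrt N\cos x)$, so that
$$(\tan x-\tan y)\,s(x-y)=E(y)\wedge E(x).$$
Define $\tilde p_j=\sum_kG_{jk}E(x_k)$ and
$$Z(x)=E(x)-\sum_ks(x-x_k)\tilde p_k=E(x)-\sum_k\ell_k(x)E(x_k).$$
The function $Z$ vanishes at every $x_j$. With $T=\operatorname{diag}(t_j)$, the identity $TG-GT=-G(TS-ST)G$ reads
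$$(t_j-t_k)G_{jk}=\tilde p_j\wedge\tilde p_k.\tag{7}$$
Split $\tan x-t_j=(\tan x-t_k)+(t_k-t_j)$ in the sum defining $\ell_j$. By (7),
$$(\tan x-t_j)\,\ell_j(x)=\tilde p_j\wedge Z(x).\tag{8}$$
Similarly, split $\tan x-\tan y=(\tan x-t_j)-(\tan y-t_j)$ in the sum defining $K$. By (8),
$$\begin{aligned}(\tan x-\tan y)K(x,y)&=Z(y)\wedge E(x)+\sum_js(x-x_j)\,\tilde p_j\wedge Z(y)\\&=Z(y)\wedge Z(x).\end{aligned}\tag{9}$$
Set $p_j=\tilde p_j\cos x_j$ and $r_j=Z'(x_j)\cos x_j$. Differentiating (8) at $x_j$ gives $p_j\wedge r_j=1$. The three formulas follow from (7), from the derivative of (8) at $x_k$, and from (9) divided by $\tan x-\tan y$. ∎

On the space of quadratic forms $q(u)=\alpha u_1^2+\beta u_1u_2+\gamma u_2^2$, let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form for which $\langle q,q\rangle$ is the discriminant $\beta^2-4\alpha\gamma$. We attach to each sample the form
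$$q_j(u)=(u\wedge p_j)(u\wedge r_j).\tag{10}$$
Then
$$\langle q_j,q_k\rangle=(p_j\wedge p_k)(r_k\wedge r_j)+(p_j\wedge r_k)(p_k\wedge r_j).\tag{11}$$
Indeed, both sides are invariant under $SL_2(\mathbb R)$, and they agree when $(p_j,r_j)$ is the canonical basis.

The next lemma expresses the first and second derivatives of $H$ with the same weights $\Delta_{jk}^{-2}$. Formula (14) is modelled on the second derivatives of isomonodromic tau functions [8]. We write $\partial_k=\partial/\partial x_k$.

**Lemma 2.** *We have*
$$\partial_kG_{jj}=\frac{2q_k(p_j)}{\Delta_{jk}^2}\qquad(k\ne j),\tag{12}$$
$$G_{jj}\,\partial_jH=\partial_jG_{jj}=-2\sum_{k\ne j}\frac{q_k(p_j)}{\Delta_{jk}^2},\tag{13}$$
$$\sum_{j,k}v_jv_k\,\partial_j\partial_kH=\sum_{j\ne k}\frac{\langle q_j,q_k\rangle}{\Delta_{jk}^2}(v_j-v_k)^2\qquad(v\in\mathbb R^M).\tag{14}$$

*Proof.* Only the $k$-th row and column of $S$ depend on $x_k$. From $\partial_kH=-\operatorname{tr}(G\,\partial_kS)$ and $\partial_kG=-G(\partial_kS)G$, we get
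$$\partial_kH=-2\ell_k'(x_k),\qquad\partial_kG_{ij}=-G_{ik}\ell_j'(x_k)-\ell_i'(x_k)G_{kj}.$$
With Lemma 1, this gives (12) and the first equality in (13). The second one holds because $G_{jj}$ is translation invariant.

The formula for $\partial_kG$ also gives, for fixed $x$,
$$\partial_k\ell_j(x)=G_{jk}\,\partial_yK(x,x_k)-\ell_j'(x_k)\ell_k(x).$$
Let $k\neq j$, and differentiate in $x$ at $x_j$. By Lemma 1 and (11),
$$\partial_k\partial_jH=-2\big[G_{jk}\,\partial_x\partial_yK(x_j,x_k)-\ell_j'(x_k)\ell_k'(x_j)\big]=-\frac{2\langle q_j,q_k\rangle}{\Delta_{jk}^2}.$$
Since the rows of the Hessian sum to zero, (14) follows. ∎

We now work on the unit sphere $\mathbb S^4\subset\mathbb R^5$. Dimension four is chosen because the inverse square distance is a fundamental solution there.

**Lemma 3 (Rigidity).** *Let $z_1,\dots,z_M\in\mathbb S^4$ be distinct. Let $p_j,r_j\in\mathbb R^2$ satisfy $p_j\wedge r_j>0$, and define $q_j$ by (10). Assume that*

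*i) $\displaystyle\sum_{k\ne j}\frac{q_k(p_j)}{|z_j-z_k|^2}=0$ for every $j$;*

*ii) $\displaystyle\sum_{j\ne k}\frac{\langle q_j,q_k\rangle}{|z_j-z_k|^2}(v_j-v_k)^2\ge0$ for every $v\in\mathbb R^M$.*

*Then all the $p_j$ are collinear.*

*Proof.* For $\zeta\in\mathbb S^4\setminus\{z_1,\dots,z_M\}$, set
$$W_j(\zeta)=|\zeta-z_j|^{-2},\qquad F_\zeta=\frac{\sum_jW_j(\zeta)q_j}{\sum_jW_j(\zeta)}.$$
The map $F$ extends continuously to $\mathbb S^4$, with $F_{z_j}=q_j$.

*Step 1: every $F_\zeta$ is indefinite.* The inverted points $v_j=(z_j-\zeta)/|z_j-\zeta|^2\in\mathbb R^5$ satisfy
$$|v_j-v_k|^2=|z_j-z_k|^2W_jW_k .$$
Apply ii) to their five coordinates and add the results. This gives $\sum_{j\ne k}W_jW_k\langle q_j,q_k\rangle\ge0$. As $\langle q_j,q_j\rangle=(p_j\wedge r_j)^2>0$, the discriminant of $F_\zeta$ is positive for every $\zeta\in\mathbb S^4$.

*Step 2: a global null direction.* Let $e_\phi=(\cos\phi,\sin\phi)$. If $q$ has positive discriminant, then $\phi\mapsto q(e_\phi)$ has exactly one zero modulo $\pi$ at which its derivative is negative. This zero depends continuously on $q$. For $q_j$ it is the direction of $p_j$, where the derivative equals $-p_j\wedge r_j$.

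Since $\mathbb S^4$ is simply connected, there is a continuous function $\Phi:\mathbb S^4\to\mathbb R$ such that $\Phi(\zeta)$ represents this zero for $F_\zeta$. In particular, $e_{\Phi(z_j)}$ is collinear with $p_j$.

*Step 3: the maximum principle.* Let $\phi_0=\max\Phi$, let $\zeta_0$ be any point where it is attained, and define
$$h(\zeta)=\sum_kq_k(e_{\phi_0})\,W_k(\zeta).$$
For $(\zeta,\phi)$ near $(\zeta_0,\phi_0)$, the quantity $F_\zeta(e_\phi)$ is strictly decreasing in $\phi$. Since $\Phi\le\phi_0$, we have $h\le0$ on a punctured neighbourhood of $\zeta_0$, with equality exactly where $\Phi=\phi_0$.

We claim that $h$ is smooth near $\zeta_0$ and that $h(\zeta_0)=0$. This is clear if $\zeta_0$ is none of the $z_j$. If $\zeta_0=z_j$, then $e_{\phi_0}=\pm p_j/|p_j|$. The singular term $W_j$ therefore has coefficient zero, and $h(z_j)=0$ is exactly assumption i).

On functions of $c=\zeta\cdot z_k$, the Laplacian of $\mathbb S^4$ is $(1-c^2)\partial_c^2-4c\,\partial_c$. As $W_k=1/(2-2c)$, we find $\Delta_{\mathbb S^4}W_k=2W_k$ away from $z_k$. Thus $(\Delta_{\mathbb S^4}-2)h=0$ near $\zeta_0$.

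By Hopf's strong maximum principle [3, Theorem 3.5], a solution of this equation on a connected open set is constant if it attains a nonnegative maximum. So $h=0$, and hence $\Phi=\phi_0$, near $\zeta_0$. The set $\{\Phi=\phi_0\}$ is therefore open and closed, and $\Phi$ is constant. ∎

*Proof of Theorem 3.* Subgrids are stable by Proposition 1. Conversely, let $\Xi$ be stable. Identify the unit circle with a great circle of $\mathbb S^4$, so that $|z_j-z_k|^2=4\Delta_{jk}^2$. By (13) and (14), both assumptions of Lemma 3 hold. Hence $p_j\wedge p_k=0$ for all $j,k$, and $G$ is diagonal by Lemma 1. So $S=\mathrm{Id}$ and $\Xi$ is a subgrid. ∎

**Continuous signals.** The proof also applies to $s(x)=\sin x/x$ with distinct $x_1,\dots,x_M\in\mathbb R$. Replace $\tan x$ by $x$, take $E(x)=(\cos x,\sin x)$, and drop the factors $\cos x_j$. Lemmas 1 and 2 then hold with $\Delta_{jk}=x_j-x_k$. Apply Lemma 3 to the points $z_j=(x_j-\iota)/(x_j+\iota)$ and the vectors $p_j$ and $r_j/(1+x_j^2)$. It follows that at every stable point, all the differences $x_j-x_k$ lie in $\pi\mathbb Z$.

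### 7.4 Proof of Proposition 2

The kernel $s(x-y)$ has rank $N$, so its Schur complement $K$ vanishes when $M=N$. By Lemma 1, the $r_j$ are collinear. In a suitable basis $(e,e')$ with $e\wedge e'=1$, we can write
$$r_j=\rho_je',\qquad p_j=(e+\eta_je')/\rho_j .$$
Then $q_k(p_j)=(\eta_k-\eta_j)/\rho_j^2$. By (12) and (13),
$$\partial_k\operatorname{tr}G=2\sum_{j\ne k}\frac{\rho_j^{-2}+\rho_k^{-2}}{\Delta_{jk}^2}(\eta_k-\eta_j).$$
At a critical point, choose $k$ with $\eta_k$ maximal. All the terms are nonnegative and their sum is zero, so all the $\eta_j$ coincide. Hence $G$ is diagonal and $\Xi$ is a subgrid. ∎
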